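\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\use}{\mathrm{use}}
\newcommand{\omt}{\mathrm{omit}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Sparse Parities Are Provably Easy to Learn\\ on Every Smoothed Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse parity is the standard hard instance for feature learning: on uniform inputs, statistical-query algorithms need \(d^{\Omega(k)}\) work to locate \(k\) relevant bits among \(d\). A small random bias is known to remove this barrier when the bits are independent or form a sparse Markov random field. We show that it removes the barrier on \emph{every} input distribution. Inputs are drawn from an arbitrary unknown distribution, and each bit then passes through a weak noise channel whose bias is drawn once at random. We give a statistical-query algorithm that recovers a \(k\)-parity from noisy labels in time \(2^{O(k)}\mathrm{poly}(d)\), which is polynomial up to \(k=O(\log d)\). This answers, for noisy parities, a version of a question of Kalai and Teng from 2008. We also prove that, for each fixed \(k\), a one-layer softmax Transformer learns every Boolean function of \(k\) bits in this model with a number of gradient steps independent of \(d\). It can do so from \(O(\log d)\) samples or, when the input covariance is bounded, with \(O(\log d)\) trainable parameters.
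\end{abstract}

\section{Introduction}

A \(k\)-sparse parity labels \(\mathbf x\in\{\pm1\}^d\) by \(\chi_S(\mathbf x)=\prod_{i\in S}x_i\), where the support \(S\) is unknown and has at most \(k\) elements. Learning it amounts to finding \(S\), so the problem isolates feature discovery from everything else a network does \citep{Barak22,Abbe23}. \citet{Han25} showed that attention discovers features very economically: for \(k=2\) and uniform inputs, two softmax heads with \(\mathrm{polylog}(d)\) trainable parameters find \(S\) in one gradient step. They leave larger \(k\), a trained output layer and a better sample bound open.

On uniform inputs, any extension to larger \(k\) meets a barrier that does not depend on the architecture. Statistical-query (SQ) algorithms, the usual model of gradient-based training, need \(d^{\Omega(k)}\) work \citep{Kearns98,Blum94}. With noisy labels, all known algorithms do too \citep{Valiant15}. Whether this barrier says much about feature learning depends on whether it is typical of data distributions or special to a few of them.

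Smoothed analysis makes that question precise. If the bits are independent and their means are slightly perturbed at random, the relevant bits become correlated with the label and the others do not. Functions of \(O(\log d)\) bits are then learnable in polynomial time \citep{Mossel04,KalaiTeng08}, and two-layer networks exploit the same effect \citep{Cornacchia25}. \citet{KalaiTeng08} asked whether their results extend to an \emph{arbitrary} distribution whose bits are flipped with small random probabilities. The closest progress we know of is by \citet{Chandrasekaran25}, who treat Markov random fields of bounded width and logarithmic degree with a perturbed external field.

These results rely on being able to cancel the correlation between an irrelevant bit and the label, by independence or by conditioning on a few neighbors. For a general distribution no such cancellation is available. Every irrelevant bit may predict the label better than any relevant one, and the dependence between bits may itself be hard to learn. We show that the barrier disappears nonetheless.

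\begin{theorem}[\textbf{Main Result, Informal Version of Theorems~\ref{thm:main} and~\ref{thm:gd}}]
Take any distribution on \(\{\pm1\}^d\), pass its bits through weak noise channels with random biases, and flip labels independently at a fixed rate below \(1/2\). With probability arbitrarily close to one over the biases and the samples:
\begin{enumerate}
\item a \(k\)-sparse parity is \textbf{exactly recovered} in time \(2^{O(k)}\mathrm{poly}(d)\), by an SQ algorithm that knows nothing about the underlying distribution;
\item for fixed \(k\), a one-layer Transformer trained with \(O(1)\) gradient steps learns any given Boolean function of \(k\) bits and classifies \textbf{every input} correctly.
\end{enumerate}
\end{theorem}

We draw three conclusions. First, the \(d^{\Omega(k)}\) cost of sparse parity is destroyed by a small perturbation, however the bits depend on each other (Section~\ref{sec:fragile}). Second, softmax attention benefits from this, and it can exchange trainable parameters for samples (Section~\ref{sec:tradeoff}). Third, the polynomial-time learner rests on a property of parities that has a simple reading in terms of attention: one additional head simulates data with a different bias (Section~\ref{sec:simulate}).

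\section{Preliminaries}

Section~\ref{sec:data} defines the data. Sections~\ref{sec:model} and~\ref{sec:training} define the Transformer and its training, which are used only in Theorem~\ref{thm:gd}. Logarithms are natural, \(d\ge2\), and \(\sd\) denotes symmetric difference.

\subsection{Smoothed Distributions}\label{sec:data}

Fix \(\sigma\in(0,1/2]\). An adversary chooses a target \(f:\{\pm1\}^d\to\{\pm1\}\) and an arbitrary \emph{base distribution} \(\mu\) on \([-1+2\sigma,1-2\sigma]^d\). A \emph{bias} \(p\sim\mathrm{Unif}([-\sigma,\sigma)^d)\) is then drawn once. To generate an example, draw \(a\sim\mu\), draw conditionally independent bits with
\[
\E[x_j\mid a]=a_j+p_j ,
\]
and let \(y\) be \(f(\mathbf x)\) times an independent sign of mean \(\nu\in(0,1]\). The learner sees only \((\mathbf x,y)\). We write \(\E_p\) when the bias needs to be specified.

The main example is \(a=(1-2\sigma)z\), where \(z\) has any distribution on \(\{\pm1\}^d\). Then \(\mathbf x\) is obtained by flipping each \(z_j\) with probability \(\sigma-z_jp_j/2\). This is the channel of \citet{KalaiTeng08}, except that they draw the two flip probabilities independently, whereas we fix their sum and draw their difference. A point mass \(\mu\) gives a smoothed product distribution.

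A \emph{\(k\)-junta} is a function that depends on at most \(k\) positions, and \(S\) always denotes the set of positions on which \(f\) depends. Any function on the cube is uniquely \(g=g_0+x_jg_1\), where \(g_0,g_1\) do not involve \(x_j\). We write \(\partial_jg=g_1\).

\subsection{Model Architecture}\label{sec:model}

We use the positional attention heads of \citet{Han25}, who explain how they arise from a standard layer read out at a classification token.

\textbf{Embedding Step.} There are \(H\) heads, grouped in pairs. Each pair has its own frozen keys \(\mathbf v_1,\dots,\mathbf v_d\sim N(0,I_m/m)\), and all keys are independent.

\textbf{Attention Step.} Head \(h\) has a trainable query \(\boldsymbol\theta_h\in\mathbb R^m\). With the keys of its pair, it outputs
\[
o_h(\mathbf x)=\sum_{j=1}^d\frac{\exp(\mathbf v_j^\top\boldsymbol\theta_h)}{\sum_{l}\exp(\mathbf v_l^\top\boldsymbol\theta_h)}\,x_j .
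\]

\textbf{Output Step.} In place of a fixed product of two heads, we train a combination of products,
\[
\hat f(\mathbf x)=b+\sum_{B\subseteq[H],\ 1\le|B|\le k}w_B\prod_{h\in B}o_h(\mathbf x).
\]
Let \(N\le(H+1)^k\) be the number of weights \(w_B\). The model has \(Hm+N+1\) trainable parameters.

\subsection{Training and Initialization}\label{sec:training}

All steps use the same \(n\) examples and the empirical loss \(\frac12\widehat\E(y-\hat f)^2\). The intercept \(b\) is always kept at its optimal value. Queries and weights start at zero. To \emph{refit} a set of weights means to reset \(w\) to zero and take \(T_{\rm fit}\) gradient steps of size \(1/N\) on that set.

Training has one round per pair. In each round we refit the linear weights of the heads trained so far. We then give the two new heads the linear weights \(+1\) and \(-1\), and move each of their queries by one normalized gradient step of length \(\eta\). If the gradient vanishes, we move them by \(\pm\eta\) along a fixed unit vector. After the last round we refit all \(N\) weights.

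\section{Main Results and Discussions}

\begin{theorem}[\textbf{Noisy Parities in Polynomial Time}]\label{thm:main}
For every \(\sigma\in(0,1/2]\) and \(\delta\in(0,1)\) there are a constant \(C\) and an algorithm, given \(k\) and \(\nu\), with the following property. For every base distribution \(\mu\) and every target \(f=\chi_S\) with \(|S|\le k\), it outputs \(S\) with probability at least \(1-\delta\) over the bias, the examples and its own coins. Its numbers of examples and of arithmetic operations are at most
\[
C^k\cdot\mathrm{poly}(d/\nu),
\]
where the degree of the polynomial is an absolute constant. It accesses the data only through statistical queries, whose inverse tolerance obeys the same bound.
\end{theorem}

\begin{theorem}[\textbf{Transformers Learn Every Junta}]\label{thm:gd}
For all \(k,\sigma,\nu\) and \(\delta,\varepsilon\in(0,1)\) there are constants \(H,T_{\rm fit},C\) with the following property. Let \(\mu\) be any base distribution, let \(f\) be any \(k\)-junta, and put \(\Lambda=1+\|\Cov_\mu(a)\|_{\rm op}\). Suppose that
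\[
n\ge C\log d,\qquad m\ge C\Big(\Lambda+\frac{d\log d}{n}\Big)\log d,\qquad \eta\ge Cd^3\sqrt m .
\]
Then, with probability at least \(1-\delta\) over the bias, the examples and the keys, the trained Transformer satisfies
\[
|\hat f(\mathbf x)-\nu f(\mathbf x)|\le\varepsilon\qquad\text{for all }\mathbf x\in\{\pm1\}^d .
\]
With the other parameters fixed, the three constants are at most \(\exp(\exp(O(k)))\).
\end{theorem}

We discuss both results before proving them in Section~\ref{sec:proof}.

\subsection{The Parity Barrier Does Not Survive Smoothing}\label{sec:fragile}

Theorem~\ref{thm:main} runs in polynomial time for \(k=O(\log d)\), where exhaustive search takes time \(d^{\Theta(\log d)}\). This is the range previously reached for product distributions and sparse Markov random fields, now without any assumption on the dependence between bits. The randomness of the bias cannot be dropped, because \(a=0\) and \(p=0\) give the uniform distribution.

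Ranking positions by their correlation with the label does not work here. Let \(|S|=k\) and \(a=(1-2\sigma)z\), where \(z\) is uniform on \(S\) and \(z_j=\chi_S(z)\) for every \(j\notin S\). Each irrelevant bit has covariance \(\nu(1-2\sigma)^{k+1}\) with \(y\). Each relevant bit has covariance at most \(\nu\sigma^{k-1}\) in absolute value.

\subsection{Attention Trades Parameters for Samples}\label{sec:tradeoff}

If \(\Lambda=O(1)\), Theorem~\ref{thm:gd} needs \(O(\log d)\) trainable parameters and \(O(d\log d)\) samples. The condition on \(\Lambda\) concerns second moments only, so higher-order dependence is unrestricted. The parameter saving found by \citet{Han25} therefore holds for all juntas on these dependent inputs, with a trained output layer.

For a completely arbitrary base distribution we have \(\Lambda\le d+1\). Then \(O(\log d)\) samples suffice with \(O(d\log d)\) parameters. This sample size is optimal in \(d\), since there are at least \(d\) targets and, for \(a=0\), each example reveals at most one bit about the target.

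\subsection{One More Head Simulates a Different Bias}\label{sec:simulate}

The difficulty behind Theorem~\ref{thm:main} is adaptivity. A random bias makes any \emph{fixed} regression sensitive to the relevant bits. But a learner must build features of high degree from the data. These features depend on the bias, and the adversary may have arranged for them to cancel its effect.

For parities this dependence can be controlled. If \(i\in S\), inserting the factor \(1+cx_i\) into a correlation has the same effect as replacing \(p_i\) by \(p_i+c\). The factor is an affine function of one head attending to position \(i\). The learner can thus run itself on biases that it never observed, and combine the features found there with its own. We show that either this improves its fit or the fit already uses \(x_i\), for all but a few values of \(p_i\). Every query that involves labels is a correlation with a product of \(O(k)\) such heads.

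\section{Proof of Main Theorems}\label{sec:proof}

Both proofs compare different values of one coordinate of the bias. For an integer \(K\), put \(\Delta=2\sigma/K\). The \emph{line} through \(p\) in direction \(i\) consists of the \(K\) vectors \(p+l\Delta e_i\), \(l\in\mathbb Z\), that lie in \([-\sigma,\sigma)^d\). Given its line, \(p\) is uniform on it. Sections~\ref{sec:transport}--\ref{sec:analysis} prove Theorem~\ref{thm:main}, and Section~\ref{sec:gdproof} proves Theorem~\ref{thm:gd}.

\subsection{Two Properties of the Bias}\label{sec:transport}

Let \(f=\chi_S\). Since \(k\) is only an upper bound on \(|S|\), we may assume that it exceeds a constant depending on \(\sigma\) and \(\delta\). The notation \(O(\cdot)\) may hide both parameters, and \(O_\sigma(\cdot)\) hides only \(\sigma\). For a \emph{shift} \(q\in(\sigma\mathbb Q)^d\) and \(A\subseteq[d]\), define
\[
U_q(A)=\E\prod_{j\in A}(x_j+q_j),\qquad
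V_q(A)=\frac1\nu\,\E\Big[y\,\chi_A(\mathbf x)\prod_{j\notin A}(1+q_jx_j)\Big].
\]
Call \(q\) \emph{genuine} if it is supported on \(S\) and \(p+q\in[-\sigma,\sigma)^d\). The learner can estimate these moments, but it does not know which shifts are genuine.

\begin{lemma}[\textbf{Simulating Another Bias}]\label{lem:transport}
(i) If \(v\) is genuine, then for every \(q\) the moments \(U_{q+v},V_{q+v}\) under the bias \(p\) equal the moments \(U_q,V_q\) under the bias \(p+v\). In particular,
\begin{equation}\label{eq:certify}
U_v(A)=\E_{p+v}\chi_A,\qquad V_v(A)=\E_{p+v}\chi_{S\sd A},\qquad |V_v(A)|\le e^{-\sigma|S\sd A|}.
\end{equation}
(ii) For all \(q,j,A\) and \(|c|\le1\), we have \(\max\{|V_q(A)|,|V_q(A\cup\{j\})|\}\ge\frac12|V_{q+ce_j}(A)|\).
\end{lemma}

\begin{proof}
Given \(a\), both expectations factor over positions. For \(i\in S\), the factor is either \(1\) or \(a_i+p_i+q_i\), so it depends on \(p_i,q_i\) only through their sum. The inequality in \eqref{eq:certify} holds because conditional means are at most \(1-\sigma\) in absolute value. For (ii), use \(V_{q+ce_j}(A)=V_q(A)+c\,\mathbf 1[j\notin A]\,V_q(A\cup\{j\})\).
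\end{proof}

Let \(\lambda(x)=x\log(ek/x)\) on \((0,k]\), with \(\lambda(0)=0\) and \(\lambda(x)=k\) for \(x>k\). This function is nondecreasing. Let \(\Gamma\) be \(\Cov(\mathbf x)\) with every diagonal entry replaced by \(2\). It does not depend on \(p\).

\begin{lemma}[\textbf{Generic Biases, complete proof in Appendix~\ref{app:generic}}]\label{lem:generic}
We have \(\Gamma\succeq I\), and for every \(J\subseteq[d]\) the vector \(c(J)=\Gamma^{-1}\Cov(\mathbf x,\chi_J)\) has Euclidean norm at most \(1\). There is \(C_1=C_1(\sigma)\ge1\) such that, with probability at least \(1-k^{-3}\) over \(p\), for all \(J\subseteq S\) and \(i\in J\),
\[
|\E\chi_J|\ge e^{-C_1\lambda(|J|)},\qquad |c_i(J)|\ge e^{-C_1\lambda(|J|)} .
\]
We call such a bias \emph{generic}.
\end{lemma}

\subsection{The Learner}\label{sec:learner}

The learner works in phases \(t=0,\dots,T-1\) and maintains a guess \(B_t(q)\subseteq[d]\) at every shift, starting from \(B_0(q)=\emptyset\). All objects are defined by the same rule at every shift. They are evaluated only when needed and are then stored. The output is \(B_T(0)\). The parameters are
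\begin{gather*}
u_t=C_1k2^{-t},\qquad r_t=\frac{u_t+3}{\sigma},\qquad \ell_t=k(t+1)2^{-t},\qquad L_t=C_2\ell_t,\\
K_t=K_0(t+1)^4,\qquad \Delta_t=\frac{2\sigma}{K_t},\qquad R_t=\Big\lceil\frac{10L_t}{c_*\Delta_t^4}\Big\rceil .
\end{gather*}
Here \(T\) is the least integer with \(u_T<\sigma\). The constants \(C_2\) and \(c_*\) depend only on \(\sigma\) and come from Lemmas~\ref{lem:gain} and~\ref{lem:line}. The integer \(K_0\ge4\) is chosen last.

In phase \(t\), the \emph{neighbors} of \(q\) in direction \(j\) are the shifts \(q+l\Delta_te_j\) with \(l\in\mathbb Z\) and \(|l|<K_t\), including \(q\) itself. The phase has four steps.

\textbf{Seed Step.} Collect the set \(B_t(q)\). If \(t\ge1\), also collect \(B_t(q')\) and \(B_t(q')\cup\{j\}\) for each \(j\in W_0(q)\) and each neighbor \(q'\) in direction \(j\), where \(W_0(q)\) is produced by phase \(0\). The \emph{seed} \(B^\circ\) is the collected set with the largest \(|V_q|\). We call \(q\) \emph{seeded} if this value is at least \(e^{-u_t}/4\). Otherwise, all objects in the next three steps are declared empty at \(q\).

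\textbf{Candidate Step.} For each \(B\subseteq B^\circ\) with \(|B^\circ\setminus B|\le r_t\), apply \(\Gamma^{-1}\) to the vector with entries \(V_q(B\sd\{j\})-U_q(\{j\})V_q(B)\), computing \(\Gamma\) from \(U_q\). Keep the positions where the result is at least \(\frac12e^{-C_1\lambda(r_t)}\) in absolute value. The list \(\cC_t(q)\) consists of all kept positions and the elements of \(B^\circ\).

\textbf{Growth Step.} A \emph{pool} \(\cG\) is a family of subsets of \([d]\). Its least-squares fit has Gram matrix \(G=(U_q(A\sd A'))_{A,A'\in\cG}\) and right-hand side \(v=(V_q(A))_{A\in\cG}\). Its \emph{energy} is \(\cE_q(\cG)=v^\top G^{-1}v\). At a genuine shift, the fit is the projection of \(\chi_S\) onto \(\mathrm{span}\{\chi_A:A\in\cG\}\) under the bias \(p+q\), and the energy is its squared norm.

Start with \(\cG_0(q)=\{B^\circ\}\) and the uniform distribution \(\pi_0\) on \(\cC_t(q)\). For each stage \(s=0,\dots,R_t-1\), define
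\begin{align*}
\cG_s^j(q)&=\{A,\ A\sd\{j\}\ :\ A\in\cG_s(q'),\ q'\text{ a neighbor of \(q\) in direction }j\},\\
\gain_s(q,j)&=\min\Big\{\frac12,\ \log\frac{\cE_q(\cG_s^j(q))}{\cE_q(\cG_s(q))}\Big\}.
\end{align*}
Draw \(j_s\sim\pi_s\) with fresh coins and put \(\cG_{s+1}(q)=\cG_s^{j_s}(q)\). If the list is empty, keep the pool unchanged. The distributions \(\pi_s\) are specified by a sampler and are never written down. To sample from \(\pi_{s+1}\), draw \(j,j'\sim\pi_s\) independently, return \(j\) with probability \(\frac12(1+\gain_s(q,j)-\gain_s(q,j'))\), and otherwise return \(j'\).

\textbf{Output Step.} Write the fit on \(\cG_s(q)\) as \(g=g_0+x_jg_1\). With norms computed from \(U_q\), let
\[
\use_s(q,j)=\frac{\|g_1\|^2}{\|g\|^2},\qquad \omt_s(q,j)=\frac{\|g_0\|^2}{\|g\|^2}.
\]
Put \(W_t(q)=\{j:\sum_{s<R_t}\use_s(q,j)\ge L_t\}\). Among the sets \(B\subseteq B^\circ\cup W_t(q)\) with \(|B\sd B^\circ|\le r_t\), let \(B_{t+1}(q)\) be the one with the largest \(|V_q(B)|\).

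\paragraph{Conventions.} We analyze an ideal learner that reads each moment \(U_q(A)\) and \(V_q(A)\) with its own independent error, uniform on \([-\xi,\xi]\). In the analysis, \(U,V,\gain,\use,\omt\) denote exact values. The learner acts on estimates of them, and it clips estimated gains to \([0,\frac12]\). If a matrix to be inverted is not positive definite, or a ratio is undefined, the estimate is zero. The lists \(\cC_t(q)\) and \(W_t(q)\) are truncated to the sizes in the next lemma, which has no effect at genuine shifts.

\begin{lemma}[\textbf{Precision and Cost, complete proof in Appendix~\ref{app:cost}}]\label{lem:cost}
For \(\xi=e^{-C'k}/d\), with \(C'\) a large enough constant, the following hold.
\begin{enumerate}
\item[(i)] At every genuine seeded \(q\), the estimates of \(\gain_s\) and \(\use_s\) have error at most \(1/R_t\). Before truncation, \(|\cC_t(q)|\le e^{O_\sigma(\ell_t)}\) and \(|W_t(q)|=O(K_t^4k)\). If \(p+q\) is generic, then \(S\subseteq\cC_t(q)\).
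\item[(ii)] The output of the ideal learner can be simulated, up to total variation distance \(\delta/4\), with the resources stated in Theorem~\ref{thm:main}.
\end{enumerate}
\end{lemma}

\subsection{Each Phase Halves the Distance Bound}\label{sec:analysis}

Call a genuine shift \emph{\(t\)-good} if \(|V_q(B_t(q))|\ge e^{-u_t}\). By \eqref{eq:certify}, its guess is within distance \(u_t/\sigma\) of \(S\), so it suffices to show that \(0\) is \(T\)-good. A genuine shift with \(p+q\) generic is \(0\)-good, and a \(t\)-good shift is seeded in phase \(t\). Allowing for the reading error, every seeded shift satisfies
\begin{equation}\label{eq:seed}
|V_q(B^\circ)|\ge e^{-u_t-3},\qquad\text{and hence }|S\sd B^\circ|\le r_t\text{ if \(q\) is genuine.}
\end{equation}

The energy therefore has limited room to grow. Since the sampler favors directions with large gain, no candidate can offer a large gain for long.

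\begin{lemma}[\textbf{Every Direction Has Small Total Gain, complete proof in Appendix~\ref{app:gain}}]\label{lem:gain}
There is \(C_2=C_2(\sigma)\) such that \(L_t\ge u_t+3\) and the following holds for each fixed \(p\), genuine \(q\) and phase \(t\). With probability at least \(1-k^{-3}\), either \(q\) is not seeded or
\[
\sum_{s<R_t}\gain_s(q,j)\le L_t\qquad\text{for all }j\in\cC_t(q).
\]
\end{lemma}

The next lemma is the central step. We identify a line in direction \(i\in S\) with its \(K_t\) genuine shifts. A fit that ignores \(x_i\), and gains nothing in direction \(i\), can occur at no more than two points of the line. Moreover, it leaves a trace at every other seeded point.

\begin{lemma}[\textbf{Rigidity along a Line, complete proof in Appendix~\ref{app:line}}]\label{lem:line}
There is \(c_*=c_*(\sigma)>0\) such that, at every stage \(s\), seeded points on a line in direction \(i\in S\) satisfy
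\begin{align}
\sum_{l=1}^3\big(\use_s(q_l,i)+\gain_s(q_l,i)\big)&\ge c_*\Delta_t^4&&\text{for distinct }q_1,q_2,q_3,\label{eq:three}\\
\use_s(q,i)+\gain_s(q,i)+\omt_s(q',i)+\gain_s(q',i)&\ge c_*&&\text{for all }q,q'.\label{eq:two}
\end{align}
\end{lemma}

Few positions can carry such a trace, because the pools stay near \(S\). This is true even though they import sets from shifts that are not genuine.

\begin{lemma}[\textbf{Pools Stay Near the Support}]\label{lem:near}
At a genuine seeded \(q\), we have \(\sum_{i\in S}\omt_s(q,i)=O_\sigma(s+L_t)\).
\end{lemma}

\begin{proof}
We claim that, at \emph{every} shift \(q\), each \(A\in\cG_s(q)\) has a witness \(A^*\) with \(|A\sd A^*|\le2s\) and \(|V_q(A^*)|\ge e^{-u_t-3}2^{-s}\). For \(s=0\) this is \eqref{eq:seed}. A member of \(\cG_{s+1}(q)\) differs at most in position \(j_s\) from a member of \(\cG_s(q')\), where \(q'\) is a neighbor in that direction. By Lemma~\ref{lem:transport}(ii), the witness at \(q'\), possibly with \(j_s\) added, is a witness at \(q\). This proves the claim.

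If \(q\) is genuine, \eqref{eq:certify} gives \(|A\sd S|\le D:=2s+(u_t+3+s)/\sigma\). Hence \(h=g\chi_S\) has degree at most \(D\), where \(g\) is the fit. For \(i\in S\) we have \(\omt_s(q,i)=\|\partial_ih\|^2/\|h\|^2\). By Helper Lemma~\ref{help:noise}(a), these ratios sum to at most \(D/\sigma\).
\end{proof}

Fix a phase \(t\). Call a genuine shift \emph{regular} if \(p+q\) is generic and the conclusion of Lemma~\ref{lem:gain} holds at \(q\) in phases \(0\) and \(t\). Let \(\Omega_t\) be the event that all points on all \(|S|\) lines through \(0\) are regular. Let \(X_t=|S\setminus W_t(0)|\) if \(0\) is \(t\)-good, and \(X_t=0\) otherwise.

\begin{corollary}[\textbf{Few Relevant Positions Are Missed}]\label{cor:miss}
There is \(C_3=C_3(\sigma)\), independent of \(K_0\), such that
\[
\Prb(\Omega_t^c)\le3K_tk^{-2},\qquad \E[X_t\mathbf 1_{\Omega_t}]\le C_3L_t/K_t .
\]
\end{corollary}

\begin{proof}
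We drop the index \(t\) from \(K,L,R,\Delta\). Let \(I\) be the line through \(0\) in direction \(i\in S\). Errors and coins are independent and identically distributed across shifts. By Lemma~\ref{lem:transport}(i), the objects at \(q\in I\) therefore have the law of the objects at \(0\) under the bias \(p+q\). Since \(p\) is uniform on its line, any nonnegative \(\Phi(q)\) determined by \(p+q\) and the objects at \(q\) satisfies
\begin{equation}\label{eq:avg}
\E\sum_{q\in I}\Phi(q)=K\,\E\,\Phi(0).
\end{equation}
The shift \(0\) is irregular with probability at most \(3k^{-3}\), so \eqref{eq:avg} and a union bound give the first claim.

Suppose that all points of \(I\) are regular. Say that \(q\in I\) \emph{misses} \(i\) if it is \(t\)-good and \(i\notin W_t(q)\). At such a point, Lemmas~\ref{lem:cost} and~\ref{lem:gain} give
\[
\sum_{s<R}\gain_s(q,i)\le L,\qquad \sum_{s<R}\use_s(q,i)\le L+1\le2L .
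\]
If three points missed \(i\), summing \eqref{eq:three} would give \(c_*\Delta^4R\le9L\), contrary to the choice of \(R\). So at most two points miss \(i\).

Suppose that some point \(q\) misses \(i\). We claim that at least \(K/2\) points of \(I\) are seeded. For \(t=0\) all of them are. For \(t\ge1\), the line is a disjoint union of phase-\(0\) lines, and all its points are \(0\)-good. The previous paragraph, applied in phase \(0\), shows that \(i\in W_0(q')\) for all but \(2K/K_0\le K/2\) points \(q'\in I\). Each such \(q'\) collects \(B_t(q)\) and \(B_t(q)\cup\{i\}\), so it is seeded by Lemma~\ref{lem:transport}(ii).

Let \(R'=\lceil8L/c_*\rceil\le R\). Put \(\Phi_i(q')=\sum_{s<R'}\omt_s(q',i)\) at seeded points and \(\Phi_i(q')=0\) elsewhere. Summing \eqref{eq:two} gives \(\Phi_i(q')\ge c_*R'-4L\ge4L\) at every seeded point. Thus \(\sum_{q'\in I}\Phi_i(q')\ge2KL\) whenever some point misses \(i\). On every regular line, therefore,
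\[
\#\{q\in I:q\text{ misses }i\}\le\frac1{KL}\sum_{q'\in I}\Phi_i(q').
\]
Regularity of the line is the same event when viewed from any of its points. The averaging argument for \eqref{eq:avg} hence gives
\[
\Prb(I\text{ is regular and \(0\) misses }i)\le\frac{\E\,\Phi_i(0)}{KL}.
\]
By Lemma~\ref{lem:near}, \(\sum_{i\in S}\Phi_i(0)=O_\sigma(R'(R'+L))=O_\sigma(L^2)\). Summing over \(i\) completes the proof.
\end{proof}

We now fix \(K_0\ge100\,C_2C_3/\delta\) and put \(x_t=k2^{-t}/(25(t+1))\). By Markov's inequality,
\[
\Prb(\Omega_t\text{ and }X_t>x_t)\le\frac{25\,C_2C_3}{K_0(t+1)^2}\le\frac{\delta}{4(t+1)^2}.
\]
Since \(T=O(\log k)\) and \(k\) is large, \(\sum_t\Prb(\Omega_t^c)+k^{-3}\le\delta/4\). So with probability at least \(1-3\delta/4\), the bias is generic and \(X_t\le x_t\) for every \(t\).

On this event, \(0\) is \(0\)-good. Suppose that it is \(t\)-good. The set \(B=S\cap(B^\circ\cup W_t(0))\) is eligible in the Output Step, because \(B\sd B^\circ\subseteq S\sd B^\circ\). It lacks at most \(x_t\) elements of \(S\), and
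\[
\lambda(x_t)\le x_t(t+1)\log(100e)\le k2^{-t}/4 .
\]
By genericity, \(|V_0(B)|\ge e^{-u_{t+1}/2}\). Since \(\sigma/2\le u_{t+1}\le C_1k\) and \(C'\) is large,
\[
|V_0(B_{t+1}(0))|\ge e^{-u_{t+1}/2}-2\xi\ge e^{-u_{t+1}} .
\]
By induction, \(0\) is \(T\)-good. Then \(|S\sd B_T(0)|\le u_T/\sigma<1\), so \(B_T(0)=S\). Together with Lemma~\ref{lem:cost}(ii), this proves Theorem~\ref{thm:main}. \qed

\subsection{Gradient Descent on the Transformer}\label{sec:gdproof}

Now let \(f\) be any \(k\)-junta. For \(W\subseteq[d]\), let \(g_W\) be the best \emph{affine} predictor of \(y\) from the bits in \(W\), and let \(\cR(W)=\E(y-g_W)^2\le1\). Put \(\cR_s=\min_{|W|\le s}\cR(W)\). Although \(f\) may be far from affine, a nearly optimal sparse affine predictor must use all of \(S\).

\begin{lemma}[\textbf{Sparse Regression Contains the Support, complete proof in Appendix~\ref{app:sparse}}]\label{lem:sparse}
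There are \(\epsilon>0\) and \(s_{\max}\), depending only on \(k,\sigma,\nu,\delta\), such that for all \(\mu\) and \(f\) some \(1\le s\le s_{\max}\) has the following property. With probability at least \(1-\delta/2\) over \(p\), every \(W\) with \(|W|\le8s/(\sigma\epsilon)\) and \(\cR(W)\le\cR_s+\epsilon\) contains \(S\).
\end{lemma}

\begin{lemma}[\textbf{Each Round Is a Greedy Step, complete proof in Appendix~\ref{app:greedy}}]\label{lem:greedy}
For every even \(H\) and \(\rho>0\) there are \(T_{\rm fit}\) and \(C\) such that, under the conditions of Theorem~\ref{thm:gd} and for every \(p\), the following holds with probability at least \(1-\delta/2\). Each trained head has a unique position of largest attention. Let \(W_h\) be the set of these positions after \(h\) rounds.
\begin{enumerate}
\item[(i)] Some \(j\in W_{h+1}\) satisfies \(|\Cov(y-g_{W_h},x_j)|\ge\max_l|\Cov(y-g_{W_h},x_l)|-\rho\).
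\item[(ii)] If \(S\subseteq W_{H/2}\), then \(\max_{\mathbf x}|\hat f(\mathbf x)-\nu f(\mathbf x)|\le\varepsilon\).
\end{enumerate}
\end{lemma}

Take \(H=2\lceil4s_{\max}/(\sigma\epsilon)\rceil\) and \(\rho=\frac12\sqrt{\sigma\epsilon/s_{\max}}\), and put \(\rho_s=\sqrt{\sigma\epsilon/s}\ge2\rho\). As long as some residual covariance exceeds \(\rho_s\) in absolute value, a round lowers \(\cR\) by more than \(\rho_s^2/4\). Hence, after some \(h\le4/\rho_s^2\) rounds, all residual covariances are at most \(\rho_s\). The set \(W=W_h\) has size at most \(8s/(\sigma\epsilon)\).

Let \(|W'|\le s\) and \(g=g_{W\cup W'}-g_W\). By Helper Lemma~\ref{help:noise}(a), the linear coefficients of \(g\) have squared norm at most \(\Var(g)/\sigma\). Residual covariances vanish on \(W\), so
\[
\cR(W)-\cR(W\cup W')=\Var(g)=\Cov(y-g_W,g)\le\rho_s\sqrt{s\Var(g)/\sigma}.
\]
It follows that \(\Var(g)\le\epsilon\), and therefore \(\cR(W)\le\cR_s+\epsilon\). Lemma~\ref{lem:sparse} gives \(S\subseteq W\), and Lemma~\ref{lem:greedy}(ii) gives Theorem~\ref{thm:gd}. The sizes of the constants are recorded in Appendices~\ref{app:sparse} and~\ref{app:greedy}. \qed

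\section{Conclusion}

A weak noise channel with a random bias makes noisy parities of logarithmic size learnable in polynomial time, whatever the distribution that enters the channel. Under the same perturbation, a one-layer Transformer learns every junta of fixed size with a constant number of gradient steps.

\textbf{Limitations and Future Work.} The learner of Theorem~\ref{thm:main} is a recursive SQ algorithm and not gradient descent. The Transformer of Theorem~\ref{thm:gd} is trained one pair of heads at a time, and its constants are doubly exponential in \(k\). We do not know whether gradient descent attains \(2^{O(k)}\mathrm{poly}(d)\). Lemma~\ref{lem:transport} is specific to parities, so we do not obtain polynomial time for all logarithmic juntas or for decision trees, the class studied by \citet{KalaiTeng08}. Finally, the base \(C\) in Theorem~\ref{thm:main} depends on both \(\sigma\) and \(\delta\), and we have not tried to make it small.

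\appendix

\section{Helper Lemmas}

\begin{lemma}[\textbf{Consequences of Bit Noise}]\label{help:noise}
Let \(h\) be a multilinear polynomial of degree at most \(D\). For every base distribution and every bias:
\begin{enumerate}
\item[(a)] \(\sum_j\E(\partial_jh)^2\le(D/\sigma)\Var(h)\);
\item[(b)] if \(h\) has at most \(P\) monomials, its squared coefficients sum to at most \(P^2(2/\sigma)^D\,\E h^2\);
\item[(c)] if \(h\) involves at most \(H\) positions, then \(\max_{\mathbf x}h(\mathbf x)^2\le(4(H+1)/\sigma)^D\,\E h^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on \(a\) and put \(\alpha=a+p\), so that \(1-\alpha_j^2\ge\sigma\). Expand \(h=\sum_Ah_A\prod_{j\in A}(x_j-\alpha_j)\). The terms are conditionally orthogonal, with squared norms \(e_A=h_A^2\prod_{j\in A}(1-\alpha_j^2)\). Hence
\[
\sigma\sum_j\E[(\partial_jh)^2\mid a]\le\sum_A|A|e_A\le D\Var(h\mid a),\qquad \sum_Ah_A^2\le\sigma^{-D}\E[h^2\mid a].
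\]
Averaging the first inequality gives (a). In (b), at most \(P2^D\) of the \(h_A\) are nonzero, and each coefficient of \(h\) is at most \(\sum_A|h_A|\) in absolute value. In (c), at most \((H+1)^D\) are nonzero, and \(|h(\mathbf x)|\le2^D\sum_A|h_A|\). In both cases, apply Cauchy--Schwarz and average over \(a\).
\end{proof}

\begin{lemma}[\textbf{Anti-Concentration}]\label{help:anti}
Let the polynomial \(P(p)\) have degree at most \(e\in\{1,2\}\) in \(p_i\), and let \(Q\) be the coefficient of \(p_i^e\). Then \(\E|P|^{-1/4}\le(2/\sqrt\sigma)\,\E|Q|^{-1/4}\).
\end{lemma}

\begin{proof}
Fix the other coordinates, with \(Q\ne0\), and factor \(P=Q\prod_{l\le e}(p_i-z_l)\) over \(\mathbb C\). For every \(z\in\mathbb C\) we have \(\E|p_i-z|^{-1/2}\le2/\sqrt\sigma\). The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[\textbf{Three Points Control a Quadratic}]\label{help:three}
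Let \(Q(\beta)=Q_0+Q_1\beta+Q_2\beta^2\) take values in a normed space. If \(\beta_1,\beta_2,\beta_3\in[-\frac12,\frac12]\) are pairwise at least \(\Delta\) apart, then \(\max_e\|Q_e\|\le\Delta^{-2}\sum_l\|Q(\beta_l)\|\).
\end{lemma}

\begin{proof}
Every coefficient of every Lagrange basis polynomial for these points is at most \(\Delta^{-2}\) in absolute value.
\end{proof}

\section{Complete Proof of Lemma~\ref{lem:generic}}\label{app:generic}

The matrices \(\Gamma\), \(\Cov(\mathbf x)\) and \(\Cov(a)\) agree off the diagonal. Comparing diagonals gives \(\Gamma\succeq I+\Cov(a)\succeq\Cov(\mathbf x)\). For \(c=c(J)\), therefore,
\[
c^\top\Gamma c=\Cov(c^\top\mathbf x,\chi_J)\le\sqrt{c^\top\Gamma c},
\]
and so \(\|c\|^2\le c^\top\Gamma c\le1\).

Put \(P_J(p)=\E\chi_J=\E\prod_{j\in J}(a_j+p_j)\). For \(i\in J\), this polynomial is affine in \(p_i\) with slope \(P_{J\setminus\{i\}}\). Iterating Helper Lemma~\ref{help:anti} gives \(\E|P_J|^{-1/4}\le(2/\sqrt\sigma)^{|J|}\).

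For \(j\ne i\), the covariance \(\Cov(x_j,\chi_J)\) is affine in \(p_i\), while
\[
\Cov(x_i,\chi_J)=P_{J\setminus\{i\}}-(\E a_i+p_i)P_J .
\]
Thus \(c_i(J)\) is quadratic in \(p_i\), with leading coefficient \(-(\Gamma^{-1})_{ii}P_{J\setminus\{i\}}\). Since \((\Gamma^{-1})_{ii}\ge1/\Gamma_{ii}=1/2\), we get \(\E|c_i(J)|^{-1/4}\le2(2/\sqrt\sigma)^{|J|}\).

There are at most \(e^{\lambda(r)}\) subsets of \(S\) of size \(r\). By Markov's inequality, the failure probability is at most
\[
\sum_{r=1}^k2(r+1)\,e^{\lambda(r)}(2/\sqrt\sigma)^r\,e^{-C_1\lambda(r)/4}.
\]
As \(\lambda(r)\ge\max\{r,\log(ek)\}\), this is at most \(k^{-3}\) for a large enough \(C_1(\sigma)\). \qed

\section{Complete Proof of Lemma~\ref{lem:cost}}\label{app:cost}

\paragraph{Sizes.} For \(t<T\) we have \(u_t\ge\sigma\), so \(u_t/\sigma\le r_t\le4u_t/\sigma^2\). A phase increases the largest size of a guess by at most \(r_t+1\). Hence all guesses and seeds, at all shifts, have size \(O_\sigma(k)\). Since \(R_t=O(k(t+1)^{17}2^{-t})\),
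\begin{equation}\label{eq:sum}
\sum_{t<T}R_t\log(8K_t)=O(k).
\end{equation}
A pool at stage \(s\) has at most \((4K_t)^s=e^{O(k)}\) members, each of size \(O(k)\).

\paragraph{Part (i).} Let \(q\) be genuine and seeded. By Helper Lemma~\ref{help:noise}(b), the exact Gram matrices have least eigenvalue \(e^{-O(k)}\). All pools at \(q\) contain the seed, so their energies lie in \([e^{-2u_t-6},1]\). Errors of size \(\xi\) in the moments therefore change \(\gain_s\) and \(\use_s\) by at most \(e^{O(k)}\xi\le1/R_t\). Likewise, since \(\Gamma\succeq I\), the vectors of the Candidate Step have error \(O(d\xi)\le\frac14e^{-C_1k}\).

The exact vector for \(B\) is \(c(S\sd B)\) under the bias \(p+q\), which has norm at most \(1\). So each \(B\) contributes at most \(16e^{2C_1\lambda(r_t)}\) positions. We have \(\lambda(r_t)=O_\sigma(\ell_t)\). The bound \(\sum_{l\le r}\binom{n'}{l}\le(en'/r)^r\), valid for \(r\le n'\), shows that there are \(e^{O_\sigma(\ell_t)}\) sets \(B\). Finally, \(\ell_t\) is nonincreasing and \(\ell_{T-1}\ge T\sigma/C_1\) with \(T\ge\log_2k\), so
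\begin{equation}\label{eq:logk}
1+\log k=O_\sigma(\ell_t).
\end{equation}
These facts give \(|\cC_t(q)|\le e^{O_\sigma(\ell_t)}\).

By \eqref{eq:seed}, one of the sets \(B\) is \(B^\circ\cap S\). If \(p+q\) is generic, it contributes all of \(S\setminus B^\circ\), and hence \(S\subseteq\cC_t(q)\).

By Helper Lemma~\ref{help:noise}(a), \(\sum_j\use_s(q,j)=O(k)\). Each \(j\in W_t(q)\) has \(\sum_s\use_s(q,j)\ge L_t-1\ge L_t/2\). Hence \(|W_t(q)|=O(kR_t/L_t)=O(K_t^4k)\).

\paragraph{Part (ii).} Apart from recursive calls, each step at one shift takes at most \(P=e^{O(k)}d^3\) operations and moment readings. This includes the Output Step, which examines \((O(K_t^4k/r_t))^{r_t}=e^{O(\ell_t)}\) sets.

Let \(Y_t\ge P\) be a nondecreasing bound on the cost of evaluating \(B_t\) at any one shift. Let \(Z_s\) be \(P\) plus the largest cost of evaluating a stage-\(s\) pool in phase \(t\). For \(t\ge1\), the list \(W_0(q)\) has size \(O(k)\) and costs at most \(Y_1\le Y_t\). Thus \(Z_0=O(kK_t)Y_t\).

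One draw from \(\pi_s\) evaluates \(2^{s-s'}\) gains at each stage \(s'<s\). Evaluating such a gain needs fewer than \(2K_t\) pools of stage \(s'\), and forming the next pool needs fewer than \(2K_t\) pools of stage \(s\). Therefore
\[
Z_{s+1}\le4K_t\sum_{s'\le s}2^{s-s'}Z_{s'},
\]
and induction gives \(Z_s\le(8K_t)^sZ_0\). Consequently we can take \(Y_{t+1}=O(kK_t)(8K_t)^{R_t}Y_t\). By \eqref{eq:sum} and \(T=O(\log k)\), we obtain \(Y_T=e^{O(k)}d^3\).

Every shift that is reached is a sum of at most \(\sum_t(R_t+1)=O(k)\) coordinate moves, each of length at most \(1\). Each moment is thus the mean of a function of \((\mathbf x,y)\) bounded by \(e^{O(k)}/\nu\). When a moment is first requested, estimate it from fresh examples to accuracy \(\xi'=\delta\xi/(8Y_T)\), with failure probability at most \(\delta/(8Y_T)\), and add a uniform error on \([-\xi,\xi]\). By Hoeffding's inequality, \(e^{O(k)}\mathrm{poly}(d/\nu)\) examples suffice in total.

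An accurate estimate changes the law of that reading by at most \(\xi'/\xi\) in total variation. Coupling the readings one by one gives total distance at most \(\delta/4\). The same coupling applies if the estimates come from an SQ oracle. \qed

\section{Complete Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Condition on all reading errors and on the coins of earlier phases. Assume that \(q\) is seeded and that its list is nonempty. Let \(\hat g_s(j)\in[0,\frac12]\) be the estimated gain, and let \(\bar g_s=\sum_j\pi_s(j)\hat g_s(j)\). The sampler gives
\[
\pi_{s+1}(j)=\pi_s(j)\big(1+\hat g_s(j)-\bar g_s\big)\ge\pi_s(j)\big(1+\hat g_s(j)\big)(1-\bar g_s)\ge\pi_s(j)\,e^{\hat g_s(j)/2-2\bar g_s}.
\]
Since \(\pi_{R_t}(j)\le1\), every candidate \(j\) satisfies
\begin{equation}\label{eq:regret}
\sum_s\hat g_s(j)\le2\log|\cC_t(q)|+4\sum_s\bar g_s .
\end{equation}

The function \(\hat g_s\) and the distribution \(\pi_s\) are determined by the coins of the stages before \(s\), at all shifts. The draw of \(j_s\) uses fresh coins. Its conditional law therefore satisfies \(\E e^{-\hat g_s(j_s)}\le1-\bar g_s/2\le e^{-\bar g_s/2}\). It follows that \(\exp(\sum_s\bar g_s/2-\sum_s\hat g_s(j_s))\) has mean at most \(1\). With probability at least \(1-k^{-3}\),
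\[
\sum_s\bar g_s\le2\sum_s\hat g_s(j_s)+6\log k .
\]

The energy starts at \(V_q(B^\circ)^2\ge e^{-2u_t-6}\) and never exceeds \(1\). The exact gains of the chosen directions thus sum to at most \(2u_t+6\), and their estimates sum to at most \(2u_t+7\). Substituting into \eqref{eq:regret},
\[
\sum_s\gain_s(q,j)\le1+2\log|\cC_t(q)|+8(2u_t+7)+24\log k .
\]
By Lemma~\ref{lem:cost}(i) and \eqref{eq:logk}, the right-hand side is \(O_\sigma(\ell_t)\), with a constant that depends on neither \(C_2\) nor \(K_0\). Choose \(C_2\) so that \(L_t\) exceeds it. \qed

\section{Complete Proof of Lemma~\ref{lem:line}}\label{app:line}

Here \(\lesssim\) and \(\asymp\) hide factors that depend only on \(\sigma\). We index the points of the line by the value \(\beta=p_i+q_i\) of the \(i\)-th bias. If one of the gains in the inequality to be proved equals \(1/2\), there is nothing to show, so assume otherwise.

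\paragraph{A common space.} Let \(\cV\) be the span of the functions \(\chi_{A\setminus\{i\}}\), where \(A\) ranges over the stage-\(s\) pools at all points of the line. Any two points of the line are neighbors. Hence, at each point \(q\),
\begin{equation}\label{eq:sandwich}
\mathrm{span}\,\cG_s(q)\ \subseteq\ \cV+x_i\cV\ \subseteq\ \mathrm{span}\,\cG_s^i(q).
\end{equation}
The joint law of \(a\) and the bits other than \(x_i\) does not depend on \(\beta\). Neither does the \(L^2\) inner product on \(\cV\), whose norm we denote by \(|\cdot|\). Define \(\phi,\psi\in\cV\) and a symmetric operator \(M\) on \(\cV\), all independent of \(\beta\), by
\[
\langle\phi,h\rangle=\E[a_i\chi_{S\setminus\{i\}}h],\qquad
\langle\psi,h\rangle=\E[\chi_{S\setminus\{i\}}h],\qquad
\langle Mh,h'\rangle=\E[a_ihh'].
\]
The operator \(M_\beta=M+\beta I\) has norm at most \(1-\sigma\). For \(h_0,h_1\in\cV\),
\begin{equation}\label{eq:norm}
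\|h_0+x_ih_1\|_\beta^2=|h_0|^2+|h_1|^2+2\langle M_\beta h_0,h_1\rangle\asymp|h_0|^2+|h_1|^2 .
\end{equation}

\paragraph{The projection onto the common space.} Let \(g^*=g_0^*+x_ig_1^*\) be the projection of \(\chi_S\) onto \(\cV+x_i\cV\) at the point \(\beta\). Testing against \(\cV\) and against \(x_i\cV\) gives
\[
g_0^*+M_\beta g_1^*=\phi+\beta\psi,\qquad M_\beta g_0^*+g_1^*=\psi .
\]
Eliminating one unknown at a time,
\begin{align*}
(I-M_\beta^2)\,g_0^*&=\phi-M\psi,\\
(I-M_\beta^2)\,g_1^*&=Q(\beta):=(\psi-M\phi)-\beta(\phi+M\psi)-\beta^2\psi .
\end{align*}
Note that \(\sigma I\preceq I-M_\beta^2\preceq I\). These four equations and \eqref{eq:norm} show that \(\|g^*\|_\beta\asymp Z:=|\phi|+|\psi|\). We have \(Z>0\) because a seeded point has positive energy. The ratios \(\kappa_e(\beta)=|g_e^*|/\|g^*\|_\beta\) therefore satisfy
\begin{equation}\label{eq:kappa}
\kappa_0(\beta)\asymp\frac{|\phi-M\psi|}{Z},\qquad \kappa_1(\beta)\asymp\frac{|Q(\beta)|}{Z},\qquad \kappa_0(\beta)^2+\kappa_1(\beta)^2\asymp1 .
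\end{equation}
In particular, \(\kappa_0\) has the same order at all points of the line.

\paragraph{Comparison with the learner's fit.} Let \(g\) be the fit on \(\cG_s(q)\) at a seeded point. By \eqref{eq:sandwich} and the Pythagorean theorem,
\[
\|g^*-g\|_\beta^2=\|g^*\|_\beta^2-\|g\|_\beta^2\le\big(e^{\gain_s(q,i)}-1\big)\|g\|_\beta^2\le2\,\gain_s(q,i)\,\|g\|_\beta^2 .
\]
Using \eqref{eq:norm} and \(\|g\|_\beta\le\|g^*\|_\beta\), we obtain
\begin{equation}\label{eq:compare}
\kappa_1(\beta)^2\lesssim\use_s(q,i)+\gain_s(q,i),\qquad
\kappa_0(\beta)^2\lesssim\omt_s(q,i)+\gain_s(q,i).
\end{equation}

\paragraph{The two inequalities.} We have \(Z\le|\phi+M\psi|+2|\psi|\), so \(Z\) is at most three times the largest norm of a coefficient of \(Q\). For three distinct points, Helper Lemma~\ref{help:three} and \eqref{eq:kappa} give \(\sum_l\kappa_1(\beta_l)^2\gtrsim\Delta_t^4\). With \eqref{eq:compare}, this proves \eqref{eq:three}. For any two points, \eqref{eq:kappa} gives
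\[
1\lesssim\kappa_1(\beta)^2+\kappa_0(\beta)^2\lesssim\kappa_1(\beta)^2+\kappa_0(\beta')^2 .
\]
With \eqref{eq:compare}, this proves \eqref{eq:two}. \qed

\section{Complete Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

\paragraph{Constants.} Let \(i\in S\) and write \(f=f_0+x_if_1\). The multilinear polynomial \(f_1\) is nonzero, and its coefficients are integer multiples of \(2^{-k}\). Its mean \(\E f_1(\mathbf x)=\E f_1(a+p)\) is a multilinear polynomial in \(p\) with the same top-degree coefficients. By Helper Lemma~\ref{help:anti} and Markov's inequality,
\[
\Prb(|\E f_1|\le\tau)\le(2^k\tau)^{1/4}(2/\sqrt\sigma)^k .
\]
Choose \(\tau\) so that the right-hand side equals \(\delta/(8k)\). Put
\[
K=\lceil16k/\delta\rceil,\qquad \Delta=2\sigma/K,\qquad \epsilon=(\nu\tau\Delta^2)^2/20,\qquad J=\lceil8/(\delta\epsilon)\rceil .
\]
Let \(s_l=(4\lceil8/(\sigma\epsilon)\rceil)^l\) and \(s_{\max}=s_J\). With the other parameters fixed, \(1/\epsilon=e^{O(k)}\) and \(s_{\max}=\exp(e^{O(k)})\).

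\paragraph{A stable sparsity level.} The differences \(\cR_{s_l}-\cR_{s_{l+1}}\) are nonnegative and sum to at most \(1\). For some \(l<J\), which depends on \(\mu\) and \(f\) but not on \(p\), the mean of this difference over \(p\) is at most \(1/J\). Take \(s=s_l\), and call \(p\) \emph{stable} if \(\cR_s-\cR_{s_{l+1}}\le\epsilon\). By Markov's inequality, \(p\) is stable with probability at least \(1-\delta/8\).

\paragraph{At most two bad points on a line.} Call \(p\) \emph{bad for \(i\)} if it is stable and some set \(W\) as in the lemma omits \(i\). Consider a line in direction \(i\) on which \(|\E f_1|>\tau\), noting that this mean does not depend on \(p_i\). Suppose that three of its points are bad, and let \(W\) be the union of the three corresponding sets. Then \(|W\cup\{i\}|\le s_{l+1}\), so at each of the three points
\[
Q(p_i)^2\le\cR(W)-\cR(W\cup\{i\})\le2\epsilon,\qquad\text{where }Q(p_i)=\E[(y-g_W)x_i].
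\]
Let \(\Pi\) be the projection onto affine functions of the bits in \(W\). Its action on functions of \(a\) and the bits other than \(x_i\) does not depend on \(p_i\). Averaging over \(x_i\) given \(a\),
\[
\frac{Q(\beta)}{\nu}=\E\big[(a_i+\beta)f_0+f_1\big]-\E\big[(a_i+\beta)\big(\Pi(f_0+a_if_1)+\beta\,\Pi f_1\big)\big].
\]
So \(Q\) is a quadratic with leading coefficient \(-\nu\,\E\,\Pi f_1=-\nu\,\E f_1\). Helper Lemma~\ref{help:three} gives \(\nu\tau\le3\sqrt{2\epsilon}/\Delta^2\), which contradicts the choice of \(\epsilon\).

Hence \(p\) is bad for \(i\) with probability at most \(\delta/(8k)+2/K\le\delta/(4k)\). A union bound over \(i\in S\), together with stability, proves the lemma. \qed

\section{Complete Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

We choose a small \(\epsilon_1>0\), then \(T_{\rm fit}\), then a small \(\zeta>0\), and finally \(C\). None of them depends on \(d\), \(\mu\) or \(f\).

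\paragraph{The sample.} By Hoeffding's inequality and \(n\ge C\log d\), with probability at least \(1-\delta/8\) the empirical means of \(\chi_A\) and \(y\chi_A\) are within \(\zeta\) of their expectations for all \(|A|\le2k\). A product of at most \(k\) heads is a convex combination of monomials of degree at most \(k\). Hence all empirical covariances among such products, single bits and \(y\) have error at most \(3\zeta\), whatever the queries are.

We also use the matrix Chernoff inequality \citep[Theorem~5.1.1]{Tropp15}: independent positive semidefinite \(d\times d\) matrices \(X_l\) of norm at most \(L\) satisfy \(\E\|\sum_lX_l\|\le(e-1)\|\E\sum_lX_l\|+L\log d\). The empirical covariance \(\widehat\Sigma\) of \(\mathbf x\) is dominated by \(\widehat\E(\mathbf x-\E\mathbf x)(\mathbf x-\E\mathbf x)^\top\), and \(\|\Cov(\mathbf x)\|\le\Lambda\). By Markov's inequality, with probability at least \(1-\delta/8\),
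\begin{equation}\label{eq:op}
\|\widehat\Sigma\|\le\frac8\delta\Big(2\Lambda+\frac{4d\log d}{n}\Big).
\end{equation}

\paragraph{A refit.} With the intercept optimized, the loss is half the empirical variance of the residual. It is convex and \(N\)-smooth in \(w\), and it is at most \(1/2\) at \(w=0\). Gradient descent therefore ends with loss at most that of any comparator \(w'\) plus \(N\|w'\|^2/(2T_{\rm fit})\). Each step lowers the loss by at least \(N/2\) times its squared length. By Cauchy--Schwarz, the final weights satisfy \(\|w\|_1\le\sqrt{T_{\rm fit}}\).

Suppose that each trained head is uniformly within \(\zeta\) of one bit. Let \(g\) be the polynomial obtained from \(\hat f\) by replacing the heads with those bits, so that \(\max|\hat f-g|\le k\zeta\sqrt{T_{\rm fit}}\). Let \(g^*\) be the best population predictor of the same form as \(g\). In a linear refit, \(g^*=g_{W_h}\), and its weights have squared norm at most \(1/\sigma\) by Helper Lemma~\ref{help:noise}(a). In the last refit, if \(S\subseteq W_{H/2}\), then \(g^*=\nu f\), and its weights have squared norm at most \(1\) by Parseval's identity.

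Take \(T_{\rm fit}=\lceil2N/(\sigma\epsilon_1)\rceil\) and use the weights of \(g^*\) as the comparator. Passing between heads and bits, and between sample and population, changes squared errors by \(O(k\zeta T_{\rm fit})\). For small \(\zeta\) we conclude that
\begin{equation}\label{eq:refit}
\E(g-g^*)^2=\E(y-g)^2-\E(y-g^*)^2\le\epsilon_1 .
\end{equation}
By Helper Lemma~\ref{help:noise}(c), this proves (ii) once \(\epsilon_1\le\frac{\varepsilon^2}4(\sigma/(4(H+1)))^k\) and \(k\zeta\sqrt{T_{\rm fit}}\le\varepsilon/2\).

\paragraph{A query step.} It remains to show, by induction over rounds, that the new heads are within \(\zeta\) of single bits and satisfy (i). Before their step, both new heads attend uniformly, so their contributions to \(\hat f\) cancel. Put \(c_j=\widehat\Cov(y-\hat f,x_j)\). This vector is independent of the keys of the new pair. It satisfies \(\|c\|^2\le\|\widehat\Sigma\|\), because the residual has empirical variance at most \(1\). By \eqref{eq:refit}, for small \(\epsilon_1\) and \(\zeta\),
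\begin{equation}\label{eq:cov}
|c_j-\Cov(y-g_{W_h},x_j)|\le\rho/4\qquad\text{for all }j.
\end{equation}

Let \(c'\) be \(c\) minus its average entry, and let \(\mathbf V\) be the matrix whose rows are the new keys. The negative gradients of the two queries are \(\pm\mathbf V^\top c'/d\). Suppose that \(c'\ne0\), and put \(e=c'/\|c'\|\) and \(v=\mathbf V^\top e\sim N(0,I_m/m)\). After the step, the two vectors of attention scores are \(\pm\eta\omega\), where \(\omega=\mathbf Vv/\|v\|\). The matrix \((I-ee^\top)\mathbf V\) is independent of \(v\). So, given \(v\),
\[
\omega\sim N\big(\|v\|e,\ (I-ee^\top)/m\big).
\]

Let \(\delta'=\delta/(8H)\). Except with probability \(2\delta'\), we have \(\|v\|\ge1/2\), and every entry of \(\omega\) is within \(\sqrt{2\log(2d/\delta')/m}\) of its mean. The largest and smallest entries of \(\omega\) then occur at positions where \(c_j\) is within
\[
4\|c\|\sqrt{2\log(2d/\delta')/m}\le\rho/2
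\]
of its maximum and of its minimum, respectively. The last inequality uses \eqref{eq:op} and the assumption on \(m\). With \eqref{eq:cov}, this proves (i).

For \(j\ne l\), the difference \(\omega_j-\omega_l\) is conditionally Gaussian with variance \((2-(e_j-e_l)^2)/m\). Either this variance is at least \(1/m\), or the mean is at least \(1/2\) in absolute value. In both cases \(\Prb(|\omega_j-\omega_l|\le z)\le2z\sqrt m\) for \(z\le1/4\). Except with probability \(\delta'\), all entries of \(\omega\) are therefore at least \(\delta'/(d^2\sqrt m)\) apart. Each head then puts weight at most \(de^{-C\delta'd}\le\zeta/2\) outside its top position, as required.

If \(c'=0\), every position both maximizes and minimizes \(c\). In that case \(\omega\sim N(0,I/m)\), and the same separation bound applies.

A union bound over the \(H/2\) rounds gives total failure probability at most \(\delta/2\). With \(\sigma,\nu,\delta,\varepsilon\) fixed, the constants chosen here are polynomial in \((4(H+1)/\sigma)^k\) and \(1/\rho\). For the values of \(H\) and \(\rho\) in Section~\ref{sec:gdproof}, they are \(\exp(e^{O(k)})\). \qed

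\section{Related Work}

\paragraph{Parities and Feature Learning} On uniform inputs, gradient methods learn sparse parities at a cost close to the SQ bound \citep{Barak22,Kou24}. For general juntas over product distributions, the exponent of \(d\) in the query complexity is given by the leap \citep{Abbe23,Joshi24}. \citet{Daniely20} avoid the barrier with a particular input distribution that is correlated on the support. In our setting the base distribution may also depend on the support, but it is chosen by an adversary.

\paragraph{Transformers on Sparse Targets} \citet{Kim25} show that supervision on a chain of thought makes parity tractable. Theorem~\ref{thm:gd} uses final labels only. It takes three ideas from \citet{Han25}: frozen random keys, a pair of heads with opposite queries, and one large step that makes softmax select a position. Its new ingredient is Lemma~\ref{lem:sparse}. The greedy step that leads to that lemma is the standard analysis of forward selection \citep[see][]{Das11}.

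\paragraph{Smoothed Learning} Without smoothing, distribution-free learning of logarithmic juntas is hard under lattice assumptions \citep{Vardi26}. Under smoothed product distributions, juntas, decision trees and DNF formulas are all tractable \citep{Mossel04,KalaiTeng08,KST09,Brutzkus20}. \citet{Cornacchia25} train a two-layer network on a junta with \(\tilde O(d)\) samples from a randomly biased product distribution. \citet{Chandrasekaran25} perturb the external field of a Markov random field and condition on the neighbors of each bit. Their result covers all logarithmic juntas under a restricted class of distributions and a different perturbation, so neither it nor Theorem~\ref{thm:main} contains the other.

\paragraph{Proof Techniques} Anti-concentration through negative moments follows \citet{KalaiTeng08}. The choice of a stable sparsity level is the energy-increment argument familiar from regularity lemmas. The bound \eqref{eq:regret} is a multiplicative-weights estimate of the kind in \citet{CesaBianchi07}. To our knowledge, running a learner recursively on simulated biases, and the analysis along lines in Lemma~\ref{lem:line} and Corollary~\ref{cor:miss}, are new.

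\end{document}
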